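\documentclass[a4paper,11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\newcommand{\intdom}{\inte(\dom\phi)}
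\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\scal}[1]{\langle#1\rangle}

\title{\sffamily The method of Bregman projections with inexact data:\\
an error bound independent of the Legendre function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the method of Bregman projections for a linear system whose right-hand side is known only up to errors of size $\eps$. The errors may change at every iteration and may make the system inconsistent. We prove that every matrix has a constant $\kappa$ such that, for every separable Legendre function, every starting point, and every control that uses each equation infinitely often, the iterates are asymptotically within $\kappa\eps$ of the limit of the exact method. Thus the attainable accuracy does not deteriorate with the rate of convergence, which can be arbitrarily slow for a fixed matrix. For the multimarginal Sinkhorn algorithm, the bound is independent of the cost and of the regularization parameter. The result holds almost surely for random control, but fails for the most remote set control. For a smooth nonseparable Legendre function, errors that tend to zero can drive the iterates to infinity.
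\end{abstract}

\section{Introduction}

Row-action methods solve a linear system by enforcing a few of its equations at a time. In Bregman's version \cite{BRE}, each step is a projection with respect to the distance
\begin{equation}
D_\phi(x',x)=\phi(x')-\phi(x)-\scal{x'-x,\nabla\phi(x)}
\end{equation}
generated by a Legendre function $\phi$. The Kaczmarz method, iterative proportional fitting, and the Sinkhorn algorithm are of this type. In all three, $\phi$ is \emph{separable}, that is, $\phi(x)=\sum_j\varphi_j(x_j)$.

Kostic and Salzo \cite{KS} established Q-linear rates for this method under greedy, random, and adaptive random controls. The rates depend on the curvature of $\phi$, and for a fixed matrix they can be arbitrarily close to $1$. For instance, take $\phi(x)=(x_1^2+\omega x_2^2)/2$ and the lines $x_1=\pm x_2$. Projecting from one line onto the other multiplies the Bregman distance to the solution by $(1-\omega)^2/(1+\omega)^2$. A slowly contracting iteration is usually sensitive to errors, because it takes long to forget them. We ask whether this happens here:

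\begin{quote}
\emph{When the data are inexact, does the accuracy of the method degenerate together with its rate, or is it controlled by the matrix alone?}
\end{quote}

Throughout, $I$ is a finite set, $A$ is a matrix with rows $a_i\in\R^n$, $i\in I$, scaled so that $\norm{a_i}_1=1$, and $\norm{\cdot}$ is the maximum norm. For $J\subset I$ and $c\in\R^I$ we put $C_J(c)=\{x\in\R^n\mid \scal{a_i,x}=c_i\text{ for all }i\in J\}$.

\begin{problem}[Inexact affine feasibility]\label{P}
Let $b\in\R^I$ be such that $C=C_I(b)$ meets $\cl(\dom\phi)$. Approximate a point of $C$, given only a sequence $(b^k)_{k\in\N}$ in $\R^I$ with
\begin{equation}
\eps:=\limsup_{k\to\infty}\norm{b^k-b}<+\infty .
\end{equation}
\end{problem}

\begin{algorithm}[Bregman projections with inexact data]\label{alg}
Given $x^0\in\intdom$, set
\begin{equation}
\begin{array}{l}
\text{for } k=0,1,\ldots\\
\left\lfloor\begin{array}{l}
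\text{choose a nonempty set } I_k\subset I\\
x^{k+1}=P_{C_{I_k}(b^k)}(x^k),
\end{array}\right.
\end{array}
\end{equation}
where $P_E$ is the Bregman projection onto $E$.
\end{algorithm}

The systems $Ax=b^k$ need not be consistent. The control $(I_k)_{k\in\N}$ is \emph{repetitive} if every $i\in I$ belongs to infinitely many of the sets $I_k$.

\subsection{Contribution}

Let $x^\star=P_C(x^0)$. If $C$ meets only the boundary of $\dom\phi$, this point is defined by continuity in Lemma~\ref{lm:limit}. We prove the following.

\begin{itemize}
\item There is a constant $\kappa$, depending only on $A$, such that
\begin{equation}\label{eq:main}
\limsup_{k\to\infty}\norm{x^k-x^\star}\le\kappa\eps
\end{equation}
for every separable Legendre function, all data, every $x^0$, and every repetitive control. For an arbitrary control, the set of cluster points has diameter at most $\kappa\eps$. See Theorem~\ref{thm:main}.

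\item The three controls of \cite{KS} react differently to errors. The bound \eqref{eq:main} holds almost surely for the random control, with $\kappa$ independent of the sampling probabilities. It holds for the adaptive random control as long as the sampling weights stay bounded. It fails for the greedy control, and is restored by choosing the largest residual instead of the most remote set. See Section~\ref{sec:controls}.

\item The structural assumption cannot be removed. For sums of functions of linear forms, a uniform constant exists for every matrix if and only if the forms are drawn from finitely many directions. There is also a smooth Legendre function on $\R^2$ for which $b^k\to b$ and $\norm{x^k}\to\infty$. See Propositions~\ref{prop:ridge} and~\ref{prop:counter}.
\end{itemize}

The bound needs no second derivatives, no strong convexity, no openness of $\dom\phi^*$, and no solution in $\intdom$. It therefore applies to all the functions in \cite[Table~1]{KS}. The case $\eps=0$ gives convergence whenever the errors tend to zero, however slowly. The main tool is Theorem~\ref{thm:lyap}, which provides a Lyapunov function whose descent inequalities are unaffected by small errors. Its proof uses compactness, and we obtain no explicit estimate of $\kappa$.

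\subsection{Related works}

For exact and consistent data, convergence under repetitive control is classical \cite{BB,CR}, under conditions on the boundary behavior of $\phi$ or on the position of $C$. For noisy data, Needell \cite{NEE} showed that the randomized Kaczmarz method reaches, in expectation, a neighborhood of the solution whose radius is governed by the same condition number as the rate. Sch\"opfer and Lorenz \cite{SL} obtained a bound of this kind for the sparse Kaczmarz method, with a constant that depends on the regularizer. Recent Bregman methods for inconsistent problems modify the iteration through step sizes or an auxiliary sequence \cite{DXYY,ZCWZ}. We leave the iteration unchanged and bound every trajectory.

Two classical results lie behind our preliminary estimate, Proposition~\ref{prop:stab}. Arbitrary products of \emph{orthogonal} projections onto finitely many affine sets have bounded orbits, by theorems of Aharoni, Duchet, and Wajnryb \cite{ADW} and Meshulam \cite{MES}; see \cite{BT,RC} for recent extensions in Hilbert spaces. Also, a \emph{single} projection in a diagonally weighted norm is bounded independently of the weights, by the theorem of Stewart and Todd \cite{STE,TOD}. Lemma~\ref{lm:limit} is a form of the latter theorem.

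Our Lyapunov function is inspired by reaction network theory. There one replaces the entropy by a piecewise linear object whose slopes follow the logarithms of the concentrations, while satisfying exactly the linear relations that these logarithms satisfy approximately. This idea appears in Craciun's work on toric differential inclusions \cite{CRA} and in the recent proof of boundedness and persistence for weakly reversible mass-action systems \cite{OAI}. Those works concern the logarithm. We need arbitrary increasing functions in its place, a tolerance independent of these functions, and inhomogeneous relations, which supply the strict descent behind \eqref{eq:main}. We use no result of \cite{CRA,OAI}. The covering argument of Lemma~\ref{lm:cover} follows the pattern of Perron's method.

\subsection{Outline of the paper}

Section~\ref{sec:prelim} recalls what we need about Bregman projections. Section~\ref{sec:lyap} constructs the Lyapunov function. Section~\ref{sec:main} proves the error bound and examines its limits; it uses Section~\ref{sec:lyap} only through Theorem~\ref{thm:lyap}. Section~\ref{sec:appl} treats inconsistent linear systems and optimal transport.

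\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and basic background}

Distances are taken in the maximum norm, $e_1,\dots,e_n$ is the standard basis, and $u_+=\max\{u,0\}$. A \emph{box} is a product $B=\prod_jB_j\subset[-1,1]^n$ of nonempty compact intervals, which may be points. The map $\clip_B$ sends each coordinate $x_j$ to the nearest point of $B_j$.

A \emph{grid} is a finite set $T$ with $\{-1,1\}\subset T\subset[-1,1]$. We denote by $\sep T$ one third of the least distance between two of its points. For $0<t\le\sep T$ we define the nondecreasing \emph{rounding map}
\begin{equation}
\rho_{T,t}(u)=\begin{cases}s&\text{if } s\in T\text{ and }\abs{u-s}<t,\\ u&\text{if }\dist(u,T)\ge t.\end{cases}
\end{equation}

Legendre functions are understood in the sense of \cite[Section~26]{ROC}. For such a function, $\nabla\phi$ is a homeomorphism from $\intdom$ onto $\inte(\dom\phi^*)$, with inverse $\nabla\phi^*$. If $\phi$ is separable, then $\nabla\phi^*$ acts coordinatewise, through continuous increasing functions on open intervals.

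\subsection{The Bregman projection onto an affine set}

\begin{fact}[{\cite[Theorem~3.12 and Proposition~3.16]{BB}}]\label{f:proj}
Let $\phi$ be Legendre, let $x\in\intdom$, and suppose that $E=C_J(c)$ meets $\intdom$. Then $D_\phi(\cdot,x)$ has a unique minimizer $P_E(x)$ on $E$. It is the only point $x'\in E\cap\intdom$ such that
\begin{equation}
\nabla\phi(x')-\nabla\phi(x)\in\spn\{a_i\mid i\in J\}.
\end{equation}
\end{fact}

We write $D_E(x)=D_\phi(P_E(x),x)$.

\section{Lyapunov functions for perturbed constraints}\label{sec:lyap}

In the dual variable $y=\nabla\phi(x)$, the usual analysis rests on the inequality $\phi^*(y+\lambda a)\le\phi^*(y)+\lambda c$, valid for $\lambda\ge0$ if $\scal{a,\nabla\phi^*}\le c$ along the segment. If we only know that $\scal{a,\nabla\phi^*}<c+\delta$, then a term $\lambda\delta$ is lost at every step. We shall replace $\phi^*$ by a function for which nothing is lost, with $\delta>0$ independent of $\phi$.

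\subsection{Profiles and potentials}

A \emph{profile} is a map $\psi\colon Y\to[-1,1]^n$, $\psi(y)=(\psi_j(y_j))_j$, where $Y=\prod_jY_j$ is a product of nonempty open intervals and each $\psi_j$ is continuous and nondecreasing. Until Theorem~\ref{thm:lyap}, the domain $Y$ is assumed bounded. A \emph{move} is a pair $(a,c)\in\R^n\times\R$ with $\norm a_1=1$. We fix a finite set $\cA$ of moves.

Let $q\in\{0,\dots,n\}$, let $S$ be a grid, and let $\delta>0$. The following moves are said to be \emph{enabled} at $x\in[-1,1]^n$:
\begin{itemize}
\item the moves $(a,c)\in\cA$ with $\scal{a,x}<c+\delta$, provided that $\dist(x_j,S)\ge\delta$ for at most $q$ indices $j$;
\item the \emph{grid moves} $\pm(e_j,s)$, $s\in S$, with $\pm(x_j-s)<\delta$.
\end{itemize}
Each move is enabled on a relatively open set. The parameter $q$ serves for an induction and imposes no restriction when $q=n$.

A continuous function $F$ on an open set $U\subset Y$ is a \emph{$(q,S,\delta)$-potential} for $\psi$ if
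\begin{equation}\label{eq:pot}
F(y+\lambda a)\le F(y)+\lambda c
\end{equation}
whenever $\lambda\ge0$, the segment $[y,y+\lambda a]$ lies in $U$, and $(a,c)$ is enabled at $\psi(y')$ for every $y'$ on this segment. Unless stated otherwise, $U=Y$. A box $B$ is \emph{$(q,S)$-good} if there is $\delta>0$ such that every profile with values in $B$ has a $(q,S,\delta)$-potential. When $q$ and $S$ are understood, we say \emph{$\delta$-potential} and \emph{good}.

\begin{remark}\label{rmk:basic}
The following properties are immediate from the definitions.
\begin{enumerate}[label={\rm(\roman*)}]
\item Being a $\delta$-potential is a local property. It is preserved by adding constants, taking finite maxima, and decreasing $\delta$.
\item\label{b:slope} The moves $(\pm e_j,1)$ are always enabled, so a potential on $Y$ is $1$-Lipschitz in each variable. Where $\abs{\psi_j(y_j)-s}<\delta$ with $s\in S$, we have $\partial_jF(y)=s$.
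\item\label{b:rob} If $\norm{\psi-\psi'}\le\delta$ on $U$, then a $2\delta$-potential for $\psi'$ is a $\delta$-potential for $\psi$ on $U$. Taking $\psi'=\clip_B\circ\psi$, we see that all boxes contained in a sufficiently small neighborhood of a good box $B$ are good.
\end{enumerate}
\end{remark}

\begin{lemma}\label{lm:glue}
Let $(U_l)$ be a finite cover of $Y$ by open subsets. For each $l$, let $F_l$ be continuous on $Y\cap\cl U_l$ and a $\delta$-potential on $U_l$. Suppose that for each boundary point $y\in Y$ of $U_l$ there is $l'$ with $y\in U_{l'}$ and $F_{l'}(y)>F_l(y)$. Then $F(y)=\max\{F_l(y)\mid y\in U_l\}$ is a $\delta$-potential on $Y$.
\end{lemma}

\begin{proof}
Fix $y\in Y$. By the hypothesis and continuity, an index $l$ with $y\notin U_l$ does not attain the maximum at points near $y$. So near $y$ the function $F$ is the maximum of a fixed finite family of $\delta$-potentials.
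\end{proof}

\subsection{Potentials close to a rounded function}

Given a profile $\psi$, let $\mu_j$ be the image under $\psi_j$ of the Lebesgue measure on $Y_j$. For a grid $T$ and $t>0$ put
\begin{equation}
\begin{aligned}
m^\psi(T,t)&=\sum_j\mu_j\{u\mid\dist(u,T)\ge t\},\\
w^\psi(T,t)&=\sum_j\int_{\dist(u,T)\ge t}\dist(u,T)\,d\mu_j(u).
\end{aligned}
\end{equation}
Then $t\,m^\psi(T,t)\le w^\psi(T,t)\le m^\psi(T,t)$, and both quantities are nonincreasing in $T$ and in $t$. For $t\le\sep T$, the \emph{rounded function} is
\begin{equation}
f^\psi_{T,t}(y)=\sum_j\int_{\inf Y_j}^{y_j}\rho_{T,t}(\psi_j(v))\,dv .
\end{equation}
We omit the superscript $\psi$ when it is clear. The error in the next lemma does not involve the intervals on which $\psi_j$ is close to $T$, however long they are.

\begin{lemma}\label{lm:error}
Let $q\ge1$, let $B$ be a $(q,S)$-good box, and let $T\supset S$ be a grid such that $[-1,1]^n$ is $(q-1,T)$-good. Then there are $t\in\left]0,\sep T\right]$, $\delta>0$, and $L>0$ such that every profile with values in $B$ has a $(q,S,\delta)$-potential $F$ with
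\begin{equation}
\abs{F-f_{T,t}}\le L\,m(T,t).
\end{equation}
\end{lemma}

\begin{proof}
Choose $t\le\sep T$ and then $\delta\le t/2$ so that every profile $\psi$ with values in $B$ has a $(q-1,T,t)$-potential $G$ and a $(q,S,2\delta)$-potential $H$. Fix $\psi$ and write $f=f_{T,t}$ and $m=m(T,t)$. By Remark~\ref{rmk:basic}\ref{b:slope}, the function $G-f$ is $2$-Lipschitz in $y_j$, and is locally constant in $y_j$ where $\dist(\psi_j(y_j),T)<t$. Hence its oscillation on $Y$ is at most $2m$.

A \emph{cell} is a set $\psi^{-1}(\prod_jE_j)$, where each $E_j$ is either a connected component of $\{u\in[-1,1]\mid\dist(u,T)\ge t\}$ or an interval $[s-\delta,s+\delta]$ with $s\in S$. There are at most $N=(2\abs T)^n$ cells. They are disjoint products of intervals and are closed in $Y$. By Remark~\ref{rmk:basic}\ref{b:slope} again, the oscillation of $H-f$ on each cell is at most $2m$.

Suppose that $y$ belongs to no cell. Then every move that is $(q,S,\delta)$-enabled at $\psi(y)$ is also $(q-1,T,t)$-enabled there. This is clear for grid moves. For the other moves, at least $n-q$ coordinates of $\psi(y)$ are within $\delta$ of $S$. If $q$ coordinates were at distance at least $t$ from $T$, then $y$ would belong to a cell.

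A \emph{path} is a finite concatenation of segments in $Y$ as in \eqref{eq:pot}, for the parameters $(q,S,\delta)$. Its \emph{cost} is the sum of the numbers $\lambda c$. We cut a path as follows. Follow it until it first meets a cell, continue to its last visit to that cell, and repeat with the remaining path and the remaining cells. This gives at most $N$ pieces with both endpoints in one cell, and at most $N+1$ pieces that avoid all cells except at their endpoints. The cost of a piece of the first kind is at least the increment of $H$ along it. The cost of a piece of the second kind is at least the increment of $G$. Consequently every path from $y'$ to $y$ costs at least $f(y)-f(y')-Lm$, where $L=2(2N+1)$.

Let $F(y)$ be the infimum of $f(y')$ plus the cost, over all $y'\in Y$ and all paths from $y'$ to $y$, including the trivial one. Then $f-Lm\le F\le f$. Appending a segment to a path gives \eqref{eq:pot}. In particular $F$ is Lipschitz, because the moves $(\pm e_j,1)$ are always enabled.
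\end{proof}

\subsection{Sequences of profiles}\label{sec:seq}

In this subsection $q\ge1$ and $S$ are fixed, and we assume that
\begin{equation}\label{eq:IH}
[-1,1]^n\text{ is $(q-1,T)$-good for every grid }T.
\end{equation}
Let $(\psi^\nu)_{\nu\in\N}$ be a sequence of profiles with values in a box $Q$, and let $\cU$ be a nonprincipal ultrafilter on $\N$. We suppress the index $\nu$ and use the following convention. A statement about objects that depend on $\nu$ \emph{holds} if it is true for all $\nu$ in some member of $\cU$. Thus finitely many statements can be combined, and either a statement or its negation holds. Boxes, grids, and the numbers $t,\tau,\theta,\delta,L$ never depend on $\nu$. When a statement is asserted for every $t$, the member of $\cU$ may depend on $t$.

A \emph{scale} is a sequence of nonnegative numbers. Any two scales are comparable. A scale $M$ is \emph{large} if $M>0$ and there are a grid $T$ and a number $L$ such that
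\begin{equation}\label{eq:large}
w(T,t)\le LM\quad\text{for every }t>0.
\end{equation}
All other scales are \emph{small}. The total length of the intervals $Y_j$ is a large scale. A scale that is at least a positive constant multiple of a large scale is large. It follows that a small scale is below every positive constant multiple of every large scale, that finite sums and constant multiples of small scales are small, and that the minimum of finitely many large scales is large.

If $M$ is large and $s\in[-1,1]$, then for all sufficiently small $\tau>0$,
\begin{equation}\label{eq:tail}
\sum_j\int_{t\le\abs{u-s}<\tau}\abs{u-s}\,d\mu_j(u)\le M\quad\text{for every }t\in\left]0,\tau\right[.
\end{equation}
Indeed, we may assume that $s\in T$ in \eqref{eq:large}. For $\tau\le\sep T$, the left-hand side of \eqref{eq:tail} is at most $w(T,t)-w(T,\tau)$. The function $t\mapsto\lim_{\cU}w(T,t)/M$ is bounded and monotone, so it has a finite limit at $0$, and \eqref{eq:tail} follows.

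Define
\begin{equation}
\Sigma_j=\{s\in Q_j\mid\mu_j([s-t,s+t])\text{ is large for every }t>0\}.
\end{equation}
By a finite covering, $\mu_j(E)$ is small for every compact set $E$ disjoint from $\Sigma_j$. A box $B=\prod_j[\alpha_j,\beta_j]\subset Q$ is \emph{simple} if each set $\Sigma_j\cap B_j$ is finite. Its upper face $\{x\in B\mid x_j=\beta_j\}$ is \emph{blocked} if $\beta_j=\max Q_j$, or if $\beta_j$ is a limit of strictly larger points of $\Sigma_j$. Blocked lower faces are defined symmetrically. The two faces are considered separately even if $\alpha_j=\beta_j$.

\begin{lemma}\label{lm:select}
Let $K\subset Q$ be nonempty and compact. There is a simple box that meets $K$ and each of whose faces is blocked or disjoint from $K$.
\end{lemma}

\begin{proof}
Let $E$ be the projection of $K$ on the first coordinate. Let $\Gamma^+$ consist of $\max Q_1$ and the limits of strictly decreasing sequences in $\Sigma_1$, and define $\Gamma^-$ symmetrically. The set $\Gamma^+$ contains the infimum of each of its nonempty subsets, and $\Gamma^-$ contains the supremum. So we may define successively
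\begin{align*}
\beta&=\min\{s\in\Gamma^+\mid s\ge\min E\},& u^+&=\max\{u\in E\mid u\le\beta\},\\
\alpha&=\max\{s\in\Gamma^-\mid s\le u^+\},& u^-&=\min\{u\in E\mid u\ge\alpha\}.
\end{align*}
Then $\alpha\le u^-\le u^+\le\beta$, the interval $[u^-,\beta[$ misses $\Gamma^+$, and $]\alpha,u^+]$ misses $\Gamma^-$. Therefore $\Sigma_1\cap[u^-,u^+]$ has no accumulation point and is finite.

If $u^+<\beta$, then $u^+\notin\Gamma^+$, so we can move the right endpoint of $[u^-,u^+]$ slightly to the right without adding any point of $\Sigma_1\cup E$. We do the same on the left if $\alpha<u^-$. The resulting interval $B_1\subset Q_1$ meets $E$, and each of its endpoints is blocked or lies outside $E$. Now replace $K$ by $\{x\in K\mid x_1\in B_1\}$, and treat the remaining coordinates in turn.
\end{proof}

\begin{lemma}\label{lm:cover}
Suppose that every simple box is good. Let $M$ be a large scale and let $T_0$ be a grid. Then there are a grid $T\supset T_0$ and $\delta>0$ such that, for every sufficiently small $t>0$, the profile $\psi$ has a $\delta$-potential $F$ with $\abs{F-f_{T,t}}\le M$.
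\end{lemma}

\begin{proof}
For each simple box $B$, fix a grid $T_B\supset S$ containing the endpoints $\alpha_j,\beta_j$ and the sets $\Sigma_j\cap B_j$. Let $t_B,\delta_B,L_B$ be given by Lemma~\ref{lm:error} for $B$ and $T_B$.

A \emph{tile} consists of a simple box $B$, numbers $0<\tau<\theta\le\delta_B/2$, and a large scale $r\le M/4$, such that \eqref{eq:tail} holds with $r/(4n)$ in place of $M$ at every endpoint $s$ of $B$. Its \emph{core} is $\{x\in Q\mid\dist(x,B)<\tau\}$. A finite family of tiles is \emph{closed} if, for each of its tiles and each $x\in Q$ with $\dist(x,B)=\theta$, one of the following conditions holds.
\begin{enumerate}[label={\rm(\alph*)}]
\item\label{t:a} The point $x$ lies in the core of a tile of the family with scale $r'\ge5r$.
\item\label{t:b} For some $j$ we have $x_j=\beta_j+\theta$ and, for some $t>0$,
\begin{equation}\label{eq:barrier}
\int_{[\beta_j+t,\,\beta_j+\theta[}(u-\beta_j)\,d\mu_j(u)\ge8r,
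\end{equation}
or the symmetric statement holds at a lower face.
\end{enumerate}
The empty family is closed, and so is a finite union of closed families.

\emph{Step 1: The cores of some closed family cover $Q$.}
Let $\Omega$ be the union of all cores of all closed families. By compactness, every compact subset of $\Omega$ is covered by the cores of one closed family. So it suffices to prove that $\Omega=Q$.

Otherwise apply Lemma~\ref{lm:select} to $K=Q\setminus\Omega$, and let $B$ be the resulting box. Its unblocked faces are covered by the cores of a closed family $\mathcal T$. Choose $\theta\le\delta_B/2$ so small that these cores cover all points of $Q$ at distance at most $\theta$ from those faces. At a blocked upper face with $\beta_j<\max Q_j$, the interval $]\beta_j,\beta_j+\theta[$ meets $\Sigma_j$, so the integral in \eqref{eq:barrier} is a large scale for some $t$. The same applies to lower faces. Hence there is a large scale $r\le M/4$ that satisfies all these inequalities \eqref{eq:barrier} and is at most one fifth of every scale in $\mathcal T$. Choose $\tau<\theta$ by \eqref{eq:tail}.

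A point $x\in Q$ with $\dist(x,B)=\theta$ has a coordinate equal to $\beta_j+\theta$ or to $\alpha_j-\theta$, and is at distance $\theta$ from the corresponding face. It satisfies \ref{t:b} if that face is blocked, and \ref{t:a} otherwise. So adding the new tile to $\mathcal T$ gives a closed family. This implies $B\subset\Omega$, although $B$ meets $K$.

\emph{Step 2: A potential for each tile.}
Fix a family as in Step 1. Let $T$ be the union of $T_0$ and its grids $T_B$. Let $t$ be smaller than $\sep T$, than its numbers $t_B$, and than the finitely many numbers $t$ needed in \ref{t:b}. Write $\rho=\rho_{T,t}$ and $f=f^\psi_{T,t}$.

Consider one tile and set $\psi^B=\clip_B\circ\psi$. Clipped coordinates belong to $T_B$, and $\{u\in B_j\mid\dist(u,T_B)\ge t\}$ is a compact set disjoint from $\Sigma_j$. Therefore $m^{\psi^B}(T_B,t)$ is small. The maps $\rho$ and $\rho_{T_B,t_B}$ agree at distance less than $t$ from $T_B$. So Lemma~\ref{lm:error} gives a $2\theta$-potential $G$ for $\psi^B$ with
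\begin{equation}\label{eq:G}
\bigl\lvert G-f^{\psi^B}_{T,t}\bigr\rvert\le(L_B+2)\,m^{\psi^B}(T_B,t)\le r .
\end{equation}
By Remark~\ref{rmk:basic}\ref{b:rob}, $G$ is a $\theta$-potential for $\psi$ on $U=\{y\mid\dist(\psi(y),B)<\theta\}$.

The map $\rho$ is nondecreasing and fixes the endpoints of $B$, so it commutes with clipping. Hence $f-f^{\psi^B}_{T,t}$ differs by a constant from the nonnegative function
\begin{equation*}
\Delta(y)=\sum_j\int_{\inf Y_j}^{y_j}\bigl(\rho(\psi_j(v))-\beta_j\bigr)_+dv
+\sum_j\int_{y_j}^{\sup Y_j}\bigl(\alpha_j-\rho(\psi_j(v))\bigr)_+dv .
\end{equation*}
After adding a constant to $G$, we obtain from \eqref{eq:G} that
\begin{equation}\label{eq:bump}
2r-\Delta\le G-f\le4r-\Delta\quad\text{on }Y.
\end{equation}
The number $(\rho(u)-\beta_j)_+$ vanishes for $u<\beta_j+t$, and otherwise lies between $(u-\beta_j)/2$ and $2(u-\beta_j)$. The same is true at lower faces. By the monotonicity of $\psi_j$, it follows from \eqref{eq:tail} that $\Delta(y)\le r$ if $\psi(y)$ is in the core, and from \eqref{eq:barrier} that $\Delta(y)\ge4r$ if $\psi(y)$ satisfies \ref{t:b}.

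\emph{Step 3: Gluing.}
By \eqref{eq:bump}, each tile satisfies $G-f\le4r$ everywhere, and $G-f\ge r>0$ where $\psi(y)$ is in its core. Let $y\in Y$ be a boundary point of $U$, so that $\dist(\psi(y),B)=\theta$. In case \ref{t:a}, the function of the other tile exceeds $G$ at $y$. In case \ref{t:b}, we have $G(y)\le f(y)$, so $G$ is exceeded at $y$ by the function of any tile whose core contains $\psi(y)$. Lemma~\ref{lm:glue} now gives a $\delta$-potential $F$, where $\delta$ is the least $\theta$ in the family, and $0\le F-f\le M$.
\end{proof}

If some $\Sigma_j$ is infinite, then Lemma~\ref{lm:cover} uses only boxes properly contained in $Q$. The next lemma treats the other case.

\begin{lemma}\label{lm:steep}
Suppose that every box properly contained in $Q$ is good, and that all the sets $\Sigma_j$ are finite. Then $\psi$ has a $\delta$-potential for some $\delta>0$.
\end{lemma}

\begin{proof}
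Let $T\supset S$ be a grid containing the sets $\Sigma_j$ and the endpoints of $Q$, and put $t_0=\sep T$. Then $w(T,t)$ is small for every $t>0$.

Suppose first that $w(T,t)=0$ for every $t>0$. Choose $\delta\le t_0$ so that $\scal{a,p}<c+2\delta$ implies $\scal{a,p}\le c$, for all $p\in T^n$, all moves in $\cA$, and all grid moves. Since $w(T,\delta)=0$ and $\psi$ is continuous, $\norm{\psi-p}\le\delta$ for some $p\in T^n$. Then $\scal{p,\cdot}$ is a $\delta$-potential. We may therefore assume that there is a positive small scale.

\emph{Step 1: Steep sides.}
A \emph{side} is a triple $\sigma=(j,s,\pm)$ with $s\in T$. Put $d_\sigma(u)=\pm(u-s)$, and write $d_\sigma(x)=d_\sigma(x_j)$ for a vector $x$. The \emph{zone} of $\sigma$ is $Z_\sigma=\{u\mid0<d_\sigma(u)<t_0\}$. The zones of one coordinate are disjoint. For $0<t\le t_0$,
\begin{equation*}
w(T,t)=w(T,t_0)+\sum_\sigma w_\sigma(t),\quad\text{where}\quad w_\sigma(t)=\int_{t\le d_\sigma<t_0}d_\sigma\,d\mu_j .
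\end{equation*}
All these scales are small. Call $\sigma$ \emph{steep} if for every small scale $M$ there is $t$ with $w_\sigma(t)>M$, and let $\cS$ be the set of steep sides. There is a small scale $M_0>0$ such that
\begin{equation}\label{eq:M0}
w(T,t_0)+\sum_{\sigma\notin\cS}w_\sigma(t)\le M_0\quad\text{for every }t\in\left]0,t_0\right].
\end{equation}
Since $M_0$ is not large, $\cS\ne\varnothing$. The zone of a steep side carries mass and contains no endpoint of $Q_j$, so it lies in $Q_j$.

For $\sigma=(j,s,\pm)\in\cS$ define
\begin{equation*}
p_\sigma(y)=\int_{\{v\in Y_j\,\mid\,\pm(v-y_j)>0\}}(d_\sigma\mathbf 1_{Z_\sigma})(\psi_j(v))\,dv .
\end{equation*}
This is a continuous, nonnegative, monotone function of $y_j$. Since $\psi_j$ is monotone,
\begin{equation}\label{eq:depth}
\begin{aligned}
p_\sigma(y)<w_\sigma(t)\ &\Rightarrow\ d_\sigma(\psi(y))\ge t,\\
p_\sigma(y)>w_\sigma(t)\ &\Rightarrow\ d_\sigma(\psi(y))<t.
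\end{aligned}
\end{equation}
For $\Lambda\subset\cS$ let $f_\Lambda=f_{T,t_0}-\sum_{\sigma\in\Lambda}p_\sigma$. This undoes the rounding in the zones of $\Lambda$. More precisely, with $u=\psi_j(y_j)$, the slope of $f_\Lambda$ in $y_j$ is almost everywhere equal to $s$ if $u$ lies in the zone of a side $(j,s,\pm)\notin\Lambda$, and to $u$ otherwise.

\emph{Step 2: Local potentials.}
We claim that for every small scale $M\ge40M_0$ there are a small scale $M'$ and $\delta>0$ with the following property. For each $\Lambda\subset\cS$, the profile $\psi$ has a $\delta$-potential $F_\Lambda$ on
\begin{equation*}
Y_\Lambda=\{y\in Y\mid p_\sigma(y)<M\text{ for }\sigma\in\Lambda,\ \ p_\sigma(y)>M'\text{ for }\sigma\in\cS\setminus\Lambda\}
\end{equation*}
such that $\abs{F_\Lambda-f_\Lambda}\le M/10$. Increasing $M'$ shrinks $Y_\Lambda$, so it suffices to treat a single $\Lambda$.

Choose $t_1<t_0$ with $w_\sigma(t_1)>M$ for all $\sigma\in\cS$. We take $M'=\max_\sigma w_\sigma(t_2)$, with $t_2\le t_0$ to be fixed. Let
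\begin{align*}
\hat Y&=\{y\in Y\mid p_\sigma(y)<M\text{ for }\sigma\in\Lambda\},\\
B&=\{x\in Q\mid d_\sigma(x)\ge t_1\text{ for }\sigma\in\Lambda,\ \ d_\sigma(x)\le0\text{ for }\sigma\in\cS\setminus\Lambda\}.
\end{align*}
Both $\hat Y$ and $Y_\Lambda$ are products of open intervals. By \eqref{eq:depth}, $\psi$ satisfies the first group of constraints of $B$ on $\hat Y$, and violates the second group by less than $t_2$ on $Y_\Lambda$. If $\hat Y$ or $B$ is empty, then $Y_\Lambda$ is empty for small $t_2$, and there is nothing to prove. Otherwise $B$ is a box. It is properly contained in $Q$, because $\cS\ne\varnothing$ and each constraint excludes a part of the corresponding zone. Thus all boxes contained in $B$ are good.

Let $\hat\psi$ be the restriction of $\clip_B\circ\psi$ to $\hat Y$. Clipping moves a coordinate only to the point $s$ of a side in $\cS\setminus\Lambda$. The zones of these sides contribute nothing to $w^{\hat\psi}(T,t)$, and the zone of each side in $\Lambda$ contributes at most $M$. By \eqref{eq:M0},
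\begin{equation}\label{eq:what}
w^{\hat\psi}(T,t)\le(1+\abs\Lambda)M\quad\text{for every }t>0.
\end{equation}
So $M$ is large \emph{for the sequence $\hat\psi$}. Apply Lemma~\ref{lm:cover} to this sequence, with $B$ in place of $Q$. We obtain a grid $T'\supset T$, a number $\delta'>0$ and, for every sufficiently small $t$, a $\delta'$-potential $\hat F$ for $\hat\psi$ with $\abs{\hat F-f^{\hat\psi}_{T',t}}\le M/20$. Fix $t_2=\min\{t_0,\delta'/2\}$. By Remark~\ref{rmk:basic}\ref{b:rob}, $\hat F$ is a $(\delta'/2)$-potential for $\psi$ on $Y_\Lambda$.

It remains to compare $f^{\hat\psi}_{T',t}$ with $f_\Lambda$. The maps $\rho_{T',t}$ and $\rho_{T,t}$ differ by at most $t$, and only at distance at least $\sep T'$ from $T$. By \eqref{eq:what},
\begin{equation*}
\bigl\lvert f^{\hat\psi}_{T',t}-f^{\hat\psi}_{T,t}\bigr\rvert\le\frac{t\,(1+\abs\Lambda)M}{\sep T'}\le\frac M{40}
\end{equation*}
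for small $t$, and we also take $t\le t_1$. Let $y\in Y_\Lambda$ and $u=\psi_j(y_j)$. If $u$ is in the zone of a side $(j,s,\pm)\in\cS\setminus\Lambda$, then it is clipped to $s$, and both $f^{\hat\psi}_{T,t}$ and $f_\Lambda$ have slope $s$. Otherwise $u$ is not clipped. If it is in no zone, or in the zone of a side in $\Lambda$, both slopes equal $u$. In the zone of a side $\sigma\notin\cS$, the slopes agree if $d_\sigma(u)<t$ and differ by $d_\sigma(u)$ otherwise. By \eqref{eq:M0}, the oscillation of $f^{\hat\psi}_{T,t}-f_\Lambda$ on $Y_\Lambda$ is at most $M_0\le M/40$. Adding a constant to $\hat F$ proves the claim.

\emph{Step 3: Gluing.}
Define small scales by $N_0=40M_0$ and $N_{l+1}=3(N_l+N_l')$, where $N_l'$ is given by Step 2 for $M=N_l$. For $\abs\Lambda=l$, let $Y_\Lambda$ and $F_\Lambda$ be those of Step 2 with $M=N_l$. Put
\begin{gather*}
h_\Lambda=\frac{N_{\abs\Lambda}}2-\sum_{\sigma\in\Lambda}p_\sigma,\qquad
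h=\max_{\Lambda\subset\cS}\Bigl(h_\Lambda-\frac{N_{\abs\Lambda}}{10}\Bigr),\\
U_\Lambda=\Bigl\{y\in Y\Bigm| h_\Lambda(y)+\frac{N_{\abs\Lambda}}5>h(y)\Bigr\}.
\end{gather*}
Taking $\Lambda=\varnothing$ shows that $h>0$. Let $y\in Y\cap\cl U_\Lambda$ and $l=\abs\Lambda$. Then $\sum_{\sigma\in\Lambda}p_\sigma(y)\le\frac7{10}N_l<N_l$. For $\sigma\in\cS\setminus\Lambda$, comparison with the term $\Lambda\cup\{\sigma\}$ of $h$ gives
\begin{equation*}
p_\sigma(y)\ge\tfrac25N_{l+1}-\tfrac7{10}N_l>N_l' .
\end{equation*}
Hence $Y\cap\cl U_\Lambda\subset Y_\Lambda$. On this set, $G_\Lambda=F_\Lambda+N_l/2$ satisfies $\abs{G_\Lambda-f_{T,t_0}-h_\Lambda}\le N_l/10$. So $G_\Lambda<f_{T,t_0}+h$ at the boundary points of $U_\Lambda$ in $Y$. On the other hand, if $\Lambda'$ attains the maximum defining $h(y)$, then $y\in U_{\Lambda'}$ and $G_{\Lambda'}(y)\ge f_{T,t_0}(y)+h(y)$. Lemma~\ref{lm:glue} applies, with the least of the finitely many numbers $\delta$ from Step 2.
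\end{proof}

\subsection{Existence of the Lyapunov function}

\begin{theorem}\label{thm:lyap}
For every finite set $\cA$ of moves there is $\delta\in\left]0,1/3\right]$ such that, for every profile $\psi\colon\R^n\to[-1,1]^n$, some continuous function $F\colon\R^n\to\R$ has the following properties.
\begin{enumerate}[label={\rm(\roman*)}]
\item\label{l:descent} Let $y^+=y+\sum_l\lambda_la_l$ be a finite sum, where $\lambda_l\ge0$, $(a_l,c_l)\in\cA$, and $\scal{a_l,\psi(y^+)}<c_l+\delta$ for each $l$. Then $F(y^+)\le F(y)+\sum_l\lambda_lc_l$.
\item\label{l:min} If $\norm{\psi(\bar y)}<\delta$, then $F(y)\ge F(\bar y)$ for all $y$, with strict inequality when $\norm{\psi(y)}=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first show, by induction on $q$, that $[-1,1]^n$ is $(q,S)$-good for every grid $S$. For $q=0$ take $F=f_{S,\delta}$, which satisfies \eqref{eq:pot} for the grid moves. Where another move $(a,c)$ is enabled, $F$ is locally affine with a gradient $p\in S^n$ such that $\scal{a,p}<c+2\delta$. Since $S^n$ and $\cA$ are finite, this implies $\scal{a,p}\le c$ if $\delta$ is small enough.

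Let $q\ge1$, assume \eqref{eq:IH}, and suppose that some box is not $(q,S)$-good. By Remark~\ref{rmk:basic}\ref{b:rob}, such boxes form a compact set in the Hausdorff metric. Let $Q$ be one of them with the least sum of side lengths. Then every box properly contained in $Q$ is good. For each $\nu$, choose a profile $\psi^\nu$ with bounded domain and values in $Q$ that has no $2^{-\nu}$-potential. If some $\Sigma_j$ is infinite, then every simple box is properly contained in $Q$, and Lemma~\ref{lm:cover} applies. Otherwise Lemma~\ref{lm:steep} applies. In both cases there is $\delta>0$ such that infinitely many of the $\psi^\nu$ have a $\delta$-potential. This contradiction completes the induction.

Now take $q=n$, $S=\{-1,0,1\}$, and a corresponding $\delta\le1/3$. The restriction of $\psi$ to $]-N,N[^n$ has a $\delta$-potential vanishing at $0$, for each $N\ge1$. These functions are uniformly Lipschitz. A subsequence converges locally uniformly to a $\delta$-potential $F$ on $\R^n$.

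\ref{l:descent}: The set of $\lambda'\in\prod_l[0,\lambda_l]$ with $F(y+\sum_l\lambda_l'a_l)\le F(y)+\sum_l\lambda_l'c_l$ is compact and contains $0$. Choose $\lambda'$ in it with the largest sum of coordinates, and put $y'=y+\sum_l\lambda_l'a_l$. If $\lambda_l'<\lambda_l$, then $(a_l,c_l)$ is not enabled at $\psi(y')$, since otherwise $\lambda_l'$ could be increased. For such $l$ we have $\scal{a_l,\psi(y')}\ge c_l+\delta>\scal{a_l,\psi(y^+)}$. But the monotonicity of $\psi$ gives
\begin{equation*}
0\le\scal{y^+-y',\psi(y^+)-\psi(y')}=\sum_l(\lambda_l-\lambda_l')\scal{a_l,\psi(y^+)-\psi(y')}.
\end{equation*}
Hence $\lambda'=\lambda$.

\ref{l:min}: Go from $\bar y$ to $y$ one coordinate at a time. If $y_j>\bar y_j$, then $\psi_j>-\delta$ on $[\bar y_j,y_j]$. So the grid move $(-e_j,0)$ is enabled, and $F$ is nondecreasing in the $j$th variable on this interval. If $\psi_j(y_j)=1$, then $y_j>\bar y_j$ and the slope is $1$ near $y_j$. The cases $y_j<\bar y_j$ and $\psi_j(y_j)=-1$ are symmetric.
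\end{proof}

\section{Accuracy of the method of Bregman projections for affine sets}\label{sec:main}

We return to Algorithm~\ref{alg}, under the following assumptions.
\begin{enumerate}[label={\rm\textbf{H\arabic*}},start=0,leftmargin=5ex]
\item\label{H0} $\phi(x)=\sum_{j=1}^n\varphi_j(x_j)$, where each $\varphi_j$ is a Legendre function on $\R$.
\item\label{H1} For every $k\in\N$, the set $C_{I_k}(b^k)$ meets $\intdom$.
\end{enumerate}
The second assumption only ensures that the iterates are defined. Put $y^k=\nabla\phi(x^k)$. For $z\in\R^n$ and $R>0$ we use the profile
\begin{equation}\label{eq:profile}
\psi_{z,R}(y)=\clip_{[-1,1]^n}\bigl((\nabla\phi^*(y)-z)/R\bigr).
\end{equation}
We extend it to $\R^n$ by continuing each coordinate function with its one-sided limits. These functions are bounded, monotone, and continuous on $\R$, so $\psi_{z,R}$ is uniformly continuous.

\subsection{Arbitrary set control scheme}

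We first bound the iterates over a finite number of steps, then define the exact limit, and finally prove the asymptotic bound.

\begin{proposition}\label{prop:stab}
There is $\kappa_0\ge1$, depending only on $A$, such that under \ref{H0} and \ref{H1}, for all $z\in\R^n$ and $N\ge1$,
\begin{equation}\label{eq:stab}
\max_{k\le N}\norm{x^k-z}\le\kappa_0\max\Bigl\{\norm{x^0-z},\ \max_{k<N}\max_{i\in I_k}\abs{b^k_i-\scal{a_i,z}}\Bigr\}.
\end{equation}
\end{proposition}

\begin{proof}
Let $\delta$ be given by Theorem~\ref{thm:lyap} for the moves $(\pm a_i,0)$, $i\in I$, and set $\kappa_0=1/\delta$. Suppose that \eqref{eq:stab} fails, and let $R>0$ be its left-hand side. Let $F$ correspond to $\psi=\psi_{z,R}$. Then $\psi(y^k)=(x^k-z)/R$ for $k\le N$. In particular $\norm{\psi(y^0)}<\delta$, and $\abs{\scal{a_i,\psi(y^{k+1})}}<\delta$ for $k<N$ and $i\in I_k$.

By Fact~\ref{f:proj}, $y^{k+1}-y^k$ is a nonnegative combination of the vectors $\pm a_i$, $i\in I_k$. So Theorem~\ref{thm:lyap}\ref{l:descent} gives $F(y^k)\le F(y^0)$ for all $k\le N$. Since $\norm{\psi(y^k)}=1$ for one of these $k$, this contradicts Theorem~\ref{thm:lyap}\ref{l:min}.
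\end{proof}

\begin{lemma}\label{lm:limit}
In Problem~\ref{P}, assume \ref{H0}. Let $\varnothing\ne J\subset I$ and $x\in\intdom$. There is a unique point $\Pi_J(x)$ such that
\begin{equation}\label{eq:limit}
\norm{x'-\Pi_J(x)}\le\kappa_0\max_{i\in J}\abs{\scal{a_i,x'}-b_i}
\end{equation}
for all $x'\in\intdom$ with $\nabla\phi(x')-\nabla\phi(x)\in\spn\{a_i\mid i\in J\}$. It belongs to $C_J(b)\cap\cl(\dom\phi)$, and it equals $P_{C_J(b)}(x)$ if $C_J(b)$ meets $\intdom$.
\end{lemma}

\begin{proof}
If $x'$ and $x''$ are two such points, then $x''=P_{C_J(Ax'')}(x')$ by Fact~\ref{f:proj}. Proposition~\ref{prop:stab}, with $N=1$ and $z=x^0=x'$, gives
\begin{equation}\label{eq:ST}
\norm{x'-x''}\le\kappa_0\max_{i\in J}\abs{\scal{a_i,x'-x''}}.
\end{equation}
Take points $z^l\in\intdom$ converging to a point of $C$. By \eqref{eq:ST}, the projections $P_{C_J(Az^l)}(x)$ form a Cauchy sequence. Its limit lies in $C_J(b)\cap\cl(\dom\phi)$ and satisfies \eqref{eq:limit}. Conversely, any point satisfying \eqref{eq:limit} is the limit of this sequence. For the last assertion, take $x'=P_{C_J(b)}(x)$.
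\end{proof}

From now on, $x^\star=\Pi_I(x^0)$.

\begin{theorem}\label{thm:main}
There is a constant $\kappa$, depending only on $A$, with the following property. In Problem~\ref{P}, assume \ref{H0} and \ref{H1}, and let $(x^k)_{k\in\N}$ be generated by Algorithm~\ref{alg}. Then the sequence is bounded, and the following hold.
\begin{enumerate}[label={\rm(\roman*)}]
\item\label{m:osc} For every control, $\limsup_{k,l\to\infty}\norm{x^k-x^l}\le\kappa\eps$.
\item\label{m:rep} The bound \eqref{eq:main} holds for every repetitive control, and more generally whenever
\begin{equation}\label{eq:fair}
\liminf_{k\to\infty}\abs{\scal{a_i,x^k}-b_i}\le\eps\quad\text{for every }i\in I.
\end{equation}
\item\label{m:res} The bound \eqref{eq:main} holds if each $I_k$ contains an index $i$ that maximizes $\abs{\scal{a_i,x^k}-b_i^k}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The sequence $(b^k)_{k\in\N}$ is bounded, so Proposition~\ref{prop:stab} shows that the iterates are bounded.

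\ref{m:osc}: Put $\eta=(4\kappa_0)^{-1}(3\kappa_0)^{-\abs I}$. Let $\delta\le\eta$ be given by Theorem~\ref{thm:lyap} for the moves $(\pm a_i,0)$ and $(\pm a_i,-\eta/2)$, $i\in I$. Both numbers depend only on $A$.

Let $J$ be the set of indices that are used infinitely often, choose $k_0$ with $I_k\subset J$ for $k\ge k_0$, and put $z=\Pi_J(x^{k_0})$. We shall prove that
\begin{equation}\label{eq:goal}
R:=2\limsup_{k\to\infty}\norm{x^k-z}\le\eps/\delta ,
\end{equation}
which gives \ref{m:osc} with the constant $\kappa_1=1/\delta$. Suppose instead that $\eps<\delta R$. Let $F$ correspond to $\psi=\psi_{z,R}$. For all sufficiently large $k$,
\begin{equation}\label{eq:late}
\psi(y^k)=(x^k-z)/R\quad\text{and}\quad\norm{b^k-b}<\delta R\le\eta R .
\end{equation}

\emph{Step 1: The selected equations are eventually almost satisfied.}
For large $k$ and $i\in I_k$, we have $\abs{\scal{a_i,\psi(y^{k+1})}}=\abs{b_i^k-b_i}/R<\delta$. By Fact~\ref{f:proj} and Theorem~\ref{thm:lyap}\ref{l:descent},
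\begin{equation}\label{eq:blockmin}
F(y^{k+1})\le F(y)\quad\text{for all }y\in y^k+\spn\{a_i\mid i\in I_k\}.
\end{equation}
In particular $F(y^k)$ is eventually nonincreasing. Since $z\in\cl(\dom\phi)$, some $\bar y$ satisfies $\norm{\psi(\bar y)}<\delta$. So $F$ is bounded below by Theorem~\ref{thm:lyap}\ref{l:min}.

By uniform continuity, there is $\lambda>0$ such that $\norm{y-y'}\le\lambda$ implies $\norm{\psi(y)-\psi(y')}\le\eta/2$. Suppose that $k$ is large and $\scal{a,\psi(y^k)}\le-\eta$, where $a=\pm a_i$ and $i\in I_k$. Then $\scal{a,\psi(y^k+\lambda a)}\le-\eta/2$. Using \eqref{eq:blockmin} and the move $(a,-\eta/2)$, we get
\begin{equation*}
F(y^{k+1})\le F(y^k+\lambda a)\le F(y^k)-\lambda\eta/2 .
\end{equation*}
This can happen only finitely often. Hence, for all sufficiently large $k$,
\begin{equation}\label{eq:selected}
\abs{\scal{a_i,x^k}-b_i}\le\eta R\quad\text{for all }i\in I_k .
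\end{equation}

\emph{Step 2: All equations in $J$ are eventually almost satisfied.}
Fix any $k$ such that \eqref{eq:late} and \eqref{eq:selected} hold from $k$ on. List the elements of $J$ as $i_1,i_2,\dots$, in the order of the times $k_1\le k_2\le\cdots$ at which they are first used from iteration $k$ on. We claim that
\begin{equation}\label{eq:chain}
\abs{\scal{a_{i_l},x^k}-b_{i_l}}\le(3\kappa_0)^l\eta R .
\end{equation}
Assume this for the indices preceding $i_l$. Only these indices are used at the iterations $k,\dots,k_l-1$. Proposition~\ref{prop:stab}, with $x^k$ as both the starting point and the reference point, gives
\begin{equation*}
\norm{x^{k_l}-x^k}\le\kappa_0\bigl((3\kappa_0)^{l-1}+1\bigr)\eta R\le2\kappa_0(3\kappa_0)^{l-1}\eta R .
\end{equation*}
This is trivial if $k_l=k$. Together with \eqref{eq:selected} at time $k_l$, it proves \eqref{eq:chain}.

Lemma~\ref{lm:limit} now yields $\norm{x^k-z}\le\kappa_0(3\kappa_0)^{\abs I}\eta R=R/4$ for all large $k$. Since $R>0$, this contradicts the definition of $R$, and \eqref{eq:goal} follows.

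\ref{m:rep}--\ref{m:res}: If $i\in I_k$, then $\scal{a_i,x^{k+1}}=b_i^k$. So a repetitive control satisfies \eqref{eq:fair}, and a control as in \ref{m:res} satisfies $\norm{Ax^k-b^k}\le\norm{x^{k+1}-x^k}$. Under either of these two conditions, \ref{m:osc} gives
\begin{equation*}
\limsup_{k\to\infty}\norm{Ax^k-b}\le(\kappa_1+1)\eps .
\end{equation*}
By Lemma~\ref{lm:limit} with $J=I$, all assertions hold with $\kappa=\kappa_0(\kappa_1+1)$.
\end{proof}

\begin{remark}
The number $\lambda$ in Step 1 depends on $\phi$. It affects how long one has to wait for \eqref{eq:selected}, but not the accuracy that is finally reached. This is why the rate may degenerate while $\kappa$ stays fixed.
\end{remark}

\subsection{Greedy, random, and adaptive random set control schemes}\label{sec:controls}

Let $\mathcal J$ be a family of nonempty sets with union $I$, and let $(\omega_J)_{J\in\mathcal J}$ be positive probabilities. Suppose that all the sets $C_J(b^k)$, $J\in\mathcal J$, meet $\intdom$, and put $D^k_J=D_{C_J(b^k)}(x^k)$. The schemes of \cite{KS} read as follows, where probabilities are conditional on the past and on $b^k$.
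\begin{enumerate}[label={\rm\textbf{C\arabic*}},leftmargin=5ex]
\item\label{C1} $I_k$ maximizes $D^k_J$ over $J\in\mathcal J$.
\item\label{C2} $I_k=J$ with probability $\omega_J$.
\item\label{C3} $I_k=J$ with probability proportional to $\omega_JD^k_J$, or with probability $\omega_J$ if all these distances vanish.
\end{enumerate}
The errors are allowed to depend on the past in any way.

\begin{proposition}\label{prop:random}
In Problem~\ref{P}, assume \ref{H0}. Under \ref{C2}, the bound \eqref{eq:main} holds almost surely. Under \ref{C3}, it holds almost surely on the event $\sup_{k,J}D^k_J<+\infty$, which is certain if $\dom\phi=\R^n$.
\end{proposition}

\begin{proof}
The control \ref{C2} is almost surely repetitive. For \ref{C3}, suppose that \eqref{eq:fair} fails for some $i$, and choose $J\in\mathcal J$ containing $i$. There is $\eta>0$ such that, for all large $k$, projecting $x^k$ onto $C_J(b^k)$ changes some coordinate $u=x_j^k$ by at least $3\eta$. If it increases this coordinate, then
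\begin{equation*}
D^k_J\ge\eta\bigl(\varphi_j'(u+2\eta)-\varphi_j'(u+\eta)\bigr),
\end{equation*}
and the other case is symmetric. Since the iterates are bounded, the intervals $[u+\eta,u+2\eta]$ stay in a compact subset of $\inte(\dom\varphi_j)$. So $D^k_J$ is eventually bounded away from zero, and on the given event so is the probability of choosing $J$. By the conditional Borel--Cantelli lemma, outside a null set $J$ is then chosen infinitely often. This implies \eqref{eq:fair} for $i$, a contradiction.

If $\dom\phi=\R^n$, then the distances are bounded, because the iterates and their projections are bounded by Proposition~\ref{prop:stab}.
\end{proof}

\begin{remark}\label{rmk:greedy}
The greedy scheme \ref{C1} may keep correcting the errors and neglect an equation forever. Let $\phi(x)=-\log x_1-\log x_2$, let $A$ be the identity, and let $\mathcal J=\{\{1\},\{2\}\}$. Take $b=(\eps,1)$ and $x^0=(\eps,3/2)$, and let $b^k$ alternate between $(2\eps,1)$ and $(\eps,1)$. The distance to the first equation alternates between $1-\log2$ and $\log2-1/2$. Both exceed the distance $\log(3/2)-1/3$ to the second. Hence $x_2^k-x^\star_2=1/2$ for all $k$, however small $\eps>0$ is. By Theorem~\ref{thm:main}\ref{m:res}, choosing the largest residual removes this defect.
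\end{remark}

\subsection{Nonseparable Legendre functions}

Let $\mathcal D\subset\R^n$ be a spanning set of pairwise nonparallel vectors of unit $\ell_1$-norm. Let $\mathcal F(\mathcal D)$ be the class of functions
\begin{equation*}
\phi(x)=\sum_{d\in\mathcal D'}\varphi_d(\scal{d,x}),
\end{equation*}
where $\mathcal D'\subset\mathcal D$ is finite and spanning, each $\varphi_d$ is Legendre on $\R$, and some $x$ satisfies $\scal{d,x}\in\inte(\dom\varphi_d)$ for all $d\in\mathcal D'$. The logarithmic barrier of a polytope is an example.

\begin{proposition}\label{prop:ridge}
The following are equivalent.
\begin{enumerate}[label={\rm(\roman*)}]
\item\label{r:i} The set $\mathcal D$ is finite.
\item\label{r:ii} For every matrix $A$ there is $\kappa$ such that \eqref{eq:main} holds, with $x^\star=P_C(x^0)$, whenever $\phi\in\mathcal F(\mathcal D)$, the set $C$ meets $\intdom$, \ref{H1} holds, and the control is repetitive.
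\end{enumerate}
\end{proposition}

\begin{proof}
\ref{r:i}$\Rightarrow$\ref{r:ii}: Let $G$ be the injective matrix with rows $d\in\mathcal D'$. Fix a left inverse $G^\dagger$ and a system of linear equations for the range of $G$. The points $u^k=Gx^k$ are the iterates of Algorithm~\ref{alg} for the separable function $\sum_d\varphi_d(u_d)$ and the system $AG^\dagger u=b$, with the equations of the range added, without errors, at every step. Rescale the rows and apply Theorem~\ref{thm:main}. There are only finitely many choices of $\mathcal D'$.

\ref{r:ii}$\Rightarrow$\ref{r:i}: Suppose that $\mathcal D$ is infinite, and let $a$ be an accumulation point. Take the single equation $\scal{a,x}=0$, with $x^0=0$ and $b^k=1$. Fix a basis $\mathcal D_0\subset\mathcal D$ and a vector $d\in\mathcal D$ not parallel to $a$. For $\omega>0$ let
\begin{equation*}
\phi(x)=\omega\scal{d,x}^2+\sum_{d'\in\mathcal D_0}\scal{d',x}^2 .
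\end{equation*}
Then $x^\star=0$, $\eps=1$, and $x^k=x^1$ for $k\ge1$, where $x^1$ minimizes $\phi$ on the hyperplane $\scal{a,x}=1$. This hyperplane meets $d^\perp$, so $\phi(x^1)$ stays bounded and $\scal{d,x^1}\to0$ as $\omega\to\infty$. Therefore $\scal{a-d,x^1}\to1$, which forces $\kappa\ge1/\norm{a-d}_1$. Letting $d$ tend to $a$ contradicts \ref{r:ii}.
\end{proof}

For a general Legendre function, \eqref{eq:main} can fail even if $\kappa$ is allowed to depend on the function.

\begin{proposition}\label{prop:counter}
There is a Legendre function $\phi$ on $\R^2$, with $\phi$ and $\phi^*$ finite, infinitely differentiable, and with positive definite Hessians, for which the following holds. Let $A$ be the identity, let $b=0$, and use the two equations alternately. For some starting point and some sequence $b^k\to0$, Algorithm~\ref{alg} satisfies $\norm{x^k}\to\infty$.
\end{proposition}

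\begin{proof}
We number the iterates from $k=18$. Let $\Theta(u,v)=(-v,u)$, and put
\begin{equation*}
y^k=\Theta^k(k-1,k),\qquad x^k=k^{-1/2}\,\Theta^k(k-1,1),\qquad f_k=\tfrac23k^{3/2}.
\end{equation*}
Then $y^k-y^{k-1}=(2k-2)\Theta^ke_2$ and $\scal{\Theta^ke_2,x^k}=k^{-1/2}$. By Fact~\ref{f:proj}, it suffices to construct $\phi$ with $\nabla\phi^*(y^k)=x^k$ for all $k\ge18$.

According as $l-k$ is $0$, $1$, $2$, or $3$ modulo $4$, the number $\sqrt k\,\scal{x^k,y^l}$ equals $kl-k+1$, $-(kl-2l+1)$, $-(kl-k+1)$, or $kl-2l+1$. Hence
\begin{align*}
g_{kl}&:=f_l-f_k-\scal{x^k,y^l-y^k}\\
&\ge\tfrac13\bigl(\sqrt k-\sqrt l\bigr)^2\bigl(\sqrt k+2\sqrt l\bigr)-(k-2l)_+/\sqrt k .
\end{align*}
This is positive for $l\ne k$. Indeed, if $k>2l\ge36$, then the first term exceeds $k^{3/2}/36>\sqrt k$. Moreover, for fixed $k$, both $g_{kl}/l$ and $g_{lk}/l$ tend to infinity with $l$. So we can choose $\gamma_k\in\left]0,1\right]$ such that the function
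\begin{equation*}
h_k(y)=f_k+\scal{x^k,y-y^k}+\gamma_k\Bigl(\sqrt{1+\norm{y-y^k}_2^2}-1\Bigr)
\end{equation*}
satisfies $h_k(y^l)\le f_l-g_{kl}/2$ for all $l\ne k$. Each $h_k$ has a positive definite Hessian, and $h_k=-k^{3/2}/3+O(k)$ uniformly on bounded sets.

Let $\zeta_k$ be independent random variables with smooth densities, such that $\abs{\zeta_k}\le\min\{1,g_{kl}/5,g_{lk}/5\}$ for all $l\ne k$. Define
\begin{equation*}
f(y)=\mathbb E\bigl[\max_k\,(h_k(y)+\zeta_k)\bigr].
\end{equation*}
On a bounded set only finitely many indices matter. There, $f$ is the composition of $(h_k)_k$ with a smooth convex function whose partial derivatives are nonnegative and sum to $1$. So $f$ is smooth and has a positive definite Hessian. Near $y^l$ the maximum is always attained at $k=l$, which gives $\nabla f(y^l)=x^l$. Finally, let $\phi=f^*$. Its domain contains the convex hull of the points $x^k$, which is $\R^2$, and its smoothness follows from the inverse function theorem.
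\end{proof}

\section{Applications}\label{sec:appl}

We describe what the bound gives in the two settings considered in \cite[Section~5]{KS}.

\subsection{Sketch \& Bregman project methods for inconsistent systems}

Suppose that Algorithm~\ref{alg} is run with a fixed right-hand side $b^k=\hat b$ for which the system may have no solution. Assume \ref{H0}, \ref{H1}, and a repetitive control. For each $z\in\dom\phi$ we can apply Theorem~\ref{thm:main} with $b=Az$. Since $Ax^\star=b$, we obtain
\begin{equation}\label{eq:best}
\limsup_{k\to\infty}\norm{Ax^k-\hat b}\le(\kappa+1)\inf_{z\in\dom\phi}\norm{Az-\hat b}.
\end{equation}
So the unmodified method asymptotically attains the best possible residual, up to a factor that depends only on the matrix. For example, iterative proportional fitting with incompatible positive marginal tables satisfies \eqref{eq:best}, with the same factor for every positive initial table and every repetitive order of the updates.

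A finite family of sketches $S_l$ is covered by taking the nonzero rows of the matrices $S_l^\top A$ as the equations. The constant then depends on $A$ and the sketches. In particular, it is the same for all the functions $\norm x_p^p/p$, $1<p<\infty$, and for all positive sampling probabilities.

\subsection{Multimarginal regularized optimal transport}

Let $\rho_1,\dots,\rho_r$ be positive probability vectors of lengths $n_1,\dots,n_r$. Let $K=e^{-c/\gamma}$ be the Gibbs kernel of a cost array $c$ with regularization parameter $\gamma>0$. The entropic optimal plan $\pi^\star$ is the Kullback--Leibler projection of $K$ onto the arrays with these marginals \cite{BCCNP}. Start from $\pi^0=K$. At step $k$, choose one direction $i$ and rescale some or all of its slices to match a positive estimate $\rho_i^k$ of $\rho_i$. Assumptions \ref{H0} and \ref{H1} hold. If every slice is treated infinitely often, then
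\begin{equation}\label{eq:OT}
\limsup_{k\to\infty}\norm{\pi^k-\pi^\star}\le\kappa(n_1,\dots,n_r)\,\limsup_{k\to\infty}\max_i\norm{\rho_i^k-\rho_i}.
\end{equation}
The constant does not depend on $c$, on $\gamma$, or on the marginals, and the estimates need not have equal total masses. If they are running empirical frequencies of independent samples, initialized with positive counts, then $\pi^k\to\pi^\star$ almost surely, without any damping.

The bound \eqref{eq:OT} covers the Sinkhorn algorithm and its randomized versions, but it fails for the Greenkhorn algorithm \cite{AWR}, which uses \ref{C1}. Take the row marginal $(\eps,1-\eps)$, the column marginal $(1/2,1/2)$, and
\begin{equation*}
K=\frac12\begin{pmatrix}\eps&\eps\\1-\eps+\sqrt\eps&1-\eps-\sqrt\eps\end{pmatrix}.
\end{equation*}
Let the target for the first row be reported alternately as $2\eps$ and $\eps$, and let all other data be exact. As long as only the first row is rescaled, the distance to its constraint is at least $(1-\log2)\eps>0.3\,\eps$. The distance for the second row is zero, and for each column it is $(1+o(1))\eps/4$ as $\eps\to0$. So for small $\eps$ the algorithm rescales the first row forever, and the errors in the column sums remain of order $\sqrt\eps$.

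\section{Conclusion and future work}

For separable Legendre functions and repetitive controls, the asymptotic error of the method of Bregman projections is at most the error in the data times a constant of the matrix. The main question left open is the size of this constant, and in particular whether the constant in \eqref{eq:OT} is polynomial in the dimensions for two marginals. It would also be interesting to determine what remains true for spectral functions such as the von Neumann entropy, which Theorem~\ref{thm:main} does not cover.

\end{document}
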